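\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TCLQ}{\mathrm{TCLQ}}

\title{The Exact Overflow Cost of Learning in Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that does not know the parameters of a queueing system must experiment, and jobs accumulate while it does. Freund, Lykouris and Weng bounded this transient cost in systems where every selected server reports its outcome. Their bounds leave open what determines the cost in general and which policies are optimal.

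We answer both questions exactly for high-confidence guarantees. Consider any network, any feedback structure and any compact class of candidate parameters, subject to a mild nondegeneracy condition. The buffer that keeps the overflow probability below $\delta$ in each period grows in proportion to $\ln(1/\delta)$, and we give a one-period formula for the optimal coefficient. When queue increments are observed, the coefficient is the worst-case backlog paid per nat of information. For one queue with $K$ servers it has a closed form: in heavy traffic, not knowing the best server multiplies the service variance by exactly $K$. For networks, one policy that knows no rates attains a coefficient that depends only on the maximum degree, the arrival batch size and the traffic slackness, with the best possible constant. A Hellinger version of the formula gives upper and lower bounds on the cost in expectation.
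\end{abstract}

\section{Introduction}
Queueing systems describe jobs that compete for limited service, such as packets in a network or patients in a hospital. Their control is well understood when the service rates are known. When they are not, the decision maker (DM) learns about a server by using it, and every period spent on a poor server leaves work behind.

The simplest example has one queue and $K$ servers. A job arrives in each period with probability $\lambda$. The DM picks a server $k$, which completes a job with unknown probability $\mu_k$. The queue can be stabilized if the \emph{traffic slackness} $\varepsilon=\max_k\mu_k-\lambda$ is positive.

Freund, Lykouris and Weng \cite{FLW} observed that long-run metrics hide the backlog that builds up during learning. They introduced the \emph{transient cost of learning in queueing} ($\TCLQ$) and showed that it is $\tilde\Theta(K/\varepsilon)$ in this example. They also proved $\tilde O(1/\varepsilon)$ upper bounds for networks. These results concern particular algorithms and one kind of feedback. They also concern averages, whereas service-level agreements, which are part of the motivation in \cite{FLW}, limit the probability of a large backlog. On that criterion their UCB policy has only a polynomial tail (Remark~\ref{rem:ucb}). We therefore ask:

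\emph{1. Which property of a system and its feedback determines the backlog needed for learning?}

\emph{2. Which policy makes a large backlog as unlikely as possible at all times?}

\subsection{Our contribution}
Let $b_\delta$ be the smallest buffer that the total queue length exceeds with probability at most $\delta$ in each period, early or late. We call the coefficient of $\ln(1/\delta)$ in $b_\delta$ the \emph{overflow cost}.

\paragraph{An exact formula (Theorems~\ref{thm:main} and~\ref{thm:ratio}).}
We determine which overflow costs can be attained simultaneously over a class of models, up to the boundary of the attainable region. The class may encode any prior knowledge, and the DM need not even see the queues. When the queue increments are observed, the minimax cost is
\begin{equation}\label{eq:informal}
\Gamma^\star=\sup_{\text{environment }\nu}\ \inf_{\text{mix of actions }p}\ \sup_{\text{model }M}\
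\frac{\text{growth rate of the backlog under $\nu$ and $p$}}{\text{rate of evidence against $M$ under $\nu$ and $p$}}.
\end{equation}
Evidence is measured by KL divergence. The identity loses no constant, logarithm or dimension factor. An explicit deterministic policy (Algorithm~\ref{alg}) comes arbitrarily close to it.

\paragraph{A closed form for a single queue (Theorem~\ref{thm:single}).}
If some unknown server has rate at least $\mu>\lambda$, then $\Gamma^\star=1/\theta_K$, where $\theta_K$ is the positive root of
\begin{equation}\label{eq:root}
(1-\lambda+\lambda e^{\theta})^K\,(1-\mu+\mu e^{-K\theta})=1 .
\end{equation}
The case $K=1$ is the classical equation for known rates. In heavy traffic, learning multiplies the required buffer by $(K+1)/2$.

\paragraph{A sharp bound for queueing networks (Theorem~\ref{thm:network}).}
In the network model of \cite{FLW}, suppose at most $\Delta$ servers serve or feed any one queue and at most $A_{\max}$ jobs arrive per period. One policy, which knows neither the rates nor $\varepsilon$, has overflow cost at most $(\Delta+A_{\max})/(8\varepsilon)$. The number of queues does not otherwise enter, and the constant $1/8$ is optimal.

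\paragraph{The cost in expectation (Theorem~\ref{thm:mean}).}
Replacing KL divergence in \eqref{eq:informal} by squared Hellinger distance gives finite-time bounds. The ratio bounds the $\TCLQ$ from above, up to a logarithm times the number of queues. After a small increase in load, it bounds from below the peak backlog of a network and the $\TCLQ$ of a single queue. We also show that adversarial variation of the parameters within convex sets does not raise the overflow cost (Proposition~\ref{prop:vary}).

\subsection{Related work}
Table~\ref{tab} summarizes the closest results. Learning in queues was first evaluated by queueing regret \cite{Wal14,KSJS21,SSM21}. Later work treats changing rates \cite{YSY23}, job contexts \cite{BKL26} and joint stochastic and adversarial guarantees \cite{LK26}. To our knowledge, this literature contains no optimal overflow exponent, even for two servers, and no characterization for general model classes.

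\begin{table}[h]
\centering\small
\caption{Guarantees in the closest papers.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
paper & quantity & precision & service rates learned from\\\hline
\cite{KSJS21,SSM21} & queueing regret & order in the horizon & server outcomes\\\hline
\cite{FLW} & $\TCLQ$ & order in $\varepsilon$, up to logarithms & server outcomes\\\hline
\cite{Sto08,VL13} & overflow exponent & exact & no learning needed\\\hline
\textbf{This work} & overflow exponent & exact & arbitrary feedback\\\hline
\end{tabular}
\end{table}

Overflow exponents are a classical performance measure \cite{GW94}, and exponent-optimal schedulers are known in several models \cite{SR01,Sto08,VL13}. In those models the DM knows what service each action will deliver. The setting of \cite{GCS15}, where only some channels are sampled, is closer to ours, but it does not ask for guarantees over an arbitrary class of models. Finite-time queue peaks are studied in \cite{LTX26}. Heavy regret tails of bandit algorithms are documented in \cite{AMS09,FG21}.

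Weighing cost against evidence goes back to Chernoff \cite{Che59} and Graves and Lai \cite{GL97}. The information ratio \cite{RVR16,LG21} and the decision--estimation coefficient \cite{FKQR21,FRSS22} use this idea to bound minimax regret, up to factors that depend on the size of the problem. Section~\ref{sec:mean} adapts their methods, and Lemma~\ref{lem:convex} is a form of exploration by optimization \cite{LG21}. What is new in \eqref{eq:informal} is that a ratio of this type is exact.

Our algorithm combines the fixed-share update of \cite{HW98} with a function that Gallager \cite{Gal65} introduced for channel coding. Controlling many constraints through their weighted averages is Blackwell's idea \cite{Bla56}; see \cite{WX21} for its connection to MaxWeight.

\section{Model: queueing systems with general feedback}
\subsection{Model dynamics}
There are $N$ queues, a finite action set $\cA$, a finite signal set $\cY$ and a finite set $\mathcal X\subset\R^N$ of increments. A \emph{model} $M$ assigns to each action $a$ a distribution $M_a$ on $\mathcal X\times\cY$. The DM knows only that the true model lies in a nonempty compact class $\cM$.

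In period $t$ the DM chooses an action $a_t$, possibly at random, using past actions and signals. A pair $(X(t),Y(t))$ is then drawn from $M_{a_t}$, and the DM sees $Y(t)$. Unless stated otherwise $Q(1)=0$, and
\begin{equation}\label{eq:dyn}
Q(t+1)=(Q(t)+X(t))^+ ,
\end{equation}
where the positive part is taken coordinatewise. We write $\|\cdot\|$ for the $1$-norm and $X_U=\sum_{n\in U}X_n$ for a set $U$ of queues. The traffic slackness is
\[
\varepsilon(M)=\max_p\min_n\Big(-\sum_a p_a\,\E_{M_a}X_n\Big),
\]
where $p$ ranges over distributions on $\cA$.

We say that \emph{increments are observed} if $X(t)=x(a_t,Y(t))$ for a known function $x$. In that case we identify $M_a$ with its distribution of signals.

\begin{definition}\label{def:nondeg}
The class $\cM$ is \emph{nondegenerate} if for every action $a$ and queue $n$ there is a signal $y$ such that $M_a(Y=y,\ X\ge0,\ X_n>0)>0$ for all $M\in\cM$.
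\end{definition}
Informally, any queue may receive a job in a period in which no service succeeds.

\paragraph{Queueing networks.}
The networks of \cite{FLW} are a special case with observed increments. Each of $K$ servers belongs to a queue and has a known set of possible destination queues. An action is a schedule $\sigma$ from a family $\Sigma$ of sets of servers, closed under taking subsets. A selected server $k$ fails, removes a job from the system, or moves a job to one of its destinations. Let $\xi_k$ be the resulting change in $Q$. Let $\xi_0\in\{0,1\}^N$ be the arrival vector, with $\|\xi_0\|\le A_{\max}$. The vectors $\xi_0,\dots,\xi_K$ are independent, with unknown laws $M^0,\dots,M^K$. Then $X=\xi_0+\sum_{k\in\sigma}\xi_k$, and the signal lists these summands.

In \cite{FLW} a policy may not select more servers from a queue than the queue has jobs. We call such policies \emph{feasible}. For them, \eqref{eq:dyn} coincides with the dynamics of \cite{FLW}. Our lower bounds hold for all policies, and the policies in Section~\ref{sec:networks} are feasible.

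\subsection{Objective: the overflow cost of learning}
The metric of \cite{FLW} compares a policy $\pi$ with every other policy $\pi'$:
\[
\TCLQ(M,\pi)=\sup_{\pi'}\sup_{T\ge1}\frac1T\sum_{t\le T}\big(\E_M^{\pi}\|Q(t)\|-\E_M^{\pi'}\|Q(t)\|\big).
\]
For high-confidence guarantees, let $b_\delta(M,\pi)=\inf\{b:\ \sup_t\Pr_M^\pi(\|Q(t)\|>b)\le\delta\}$. The overflow cost and its minimax value are
\[
\Gamma(M,\pi)=\limsup_{\delta\to0}\frac{b_\delta(M,\pi)}{\ln(1/\delta)},\qquad
\Gamma^\star(\cM)=\inf_\pi\sup_{M\in\cM}\Gamma(M,\pi).
\]
The supremum over $t$ makes this a transient metric. The benchmark with known parameters is $\Gamma^\star(\{M\})$. Markov's inequality and integration of the tail give
\begin{equation}\label{eq:moment}
\Gamma(M,\pi)=\inf\big\{1/\theta:\ \theta>0,\ \textstyle\sup_t\E_M^\pi e^{\theta\|Q(t)\|}<\infty\big\},
\end{equation}
so it suffices to study exponential moments.

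\section{Optimal overflow cost of learning for general systems}\label{sec:general}
Fix a continuous function $\theta:\cM\to(0,\infty)$, the exponent that we want under each model. A \emph{hypothesis} is a pair $(M,U)$ of a model and a nonempty set of queues. Its \emph{kernel} is
\[
m_{M,U}(a,y)=\E_{M_a}\big[e^{\theta(M)X_U}\,\one\{Y=y\}\big].
\]
For a probability measure $w$ on hypotheses, let $g_w$ be the geometric mean of the kernels, and define
\begin{equation}\label{eq:V}
g_w(a,y)=\exp\int\ln m_{M,U}(a,y)\,dw,\qquad V(\theta)=\max_w\ \min_a\ \sum_y g_w(a,y).
\end{equation}
Here $\exp(-\infty)=0$. The maximum is attained (Section~\ref{sec:dini}). The sum over $y$ is large when action $a$ makes the queues grow. It is small when the models disagree about the signal, since a geometric mean of different distributions has mass less than one. Our main result is that the threshold between the two effects is exactly $V=1$.

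\begin{theorem}\label{thm:main}
Let $\cM$ be compact and let $\theta:\cM\to(0,\infty)$ be continuous.
\begin{enumerate}
\item[(i)] If $V(\theta)<1$, some policy satisfies $\sup_{M\in\cM}\sup_t\E_M e^{\theta(M)\|Q(t)\|}<\infty$.
\item[(ii)] If $V(\theta)>1$, then for every policy some $M\in\cM$ satisfies
\[\limsup_{t\to\infty}\tfrac1t\ln\E_M e^{\theta(M)\|Q(t)\|}\ge\ln V(\theta)>0.\]
\item[(iii)] If $\cM$ is nondegenerate, then $\Gamma^\star(\cM)=1/\theta^\star$, where $\theta^\star\in[0,\infty]$ is the supremum of the constants $\theta>0$ with $V(\theta)\le1$, and $\sup\emptyset=0$.
\end{enumerate}
\end{theorem}

To state \eqref{eq:informal} precisely, suppose increments are observed. An \emph{environment} $\nu=(\nu_a)_{a\in\cA}$ is any family of distributions on $\cY$; it need not belong to $\cM$. Put
\[
f(\nu,p)=\sum_{a,y}p_a\nu_a(y)\,x(a,y),\qquad \KL_p(\nu,M)=\sum_{a:\,p_a>0}p_a\KL(\nu_a\,\|\,M_a).
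\]
We write $f(\nu,a)$ when $p$ is concentrated on $a$, and we use the convention $0/0=0$.

\begin{theorem}\label{thm:ratio}
If $\cM$ is nondegenerate and increments are observed, then
\[
\Gamma^\star(\cM)=\sup_\nu\inf_p\sup_{M\in\cM}\frac{\|f(\nu,p)^+\|}{\KL_p(\nu,M)}
=\lim_{\delta\to0}\frac{\inf_\pi\sup_{M\in\cM}b_\delta(M,\pi)}{\ln(1/\delta)} .
\]
\end{theorem}
The second equality says that tuning the policy to $\delta$ does not improve the coefficient.

\medskip\noindent\textbf{Lower Bound.}
Part (ii) comes from H\"older's inequality applied to whole trajectories. Geometric means commute with products over time, so one fixed $w$ works against every adaptive policy.

\medskip\noindent\textbf{Upper Bound.}
The policy must make H\"older's inequality nearly tight. It does so by moving weight toward the hypotheses that are doing worst, and then playing a best response to the current weights. The first step replaces the geometric mean by a power mean. For $q\in(0,1)$, let
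\[
F_q(w)=\min_a\sum_y\Big(\int\big(m_{M,U}(a,y)+q\big)^q\,dw\Big)^{1/q}.
\]

\begin{lemma}\label{lem:dini}
If $V(\theta)<e^{-2\gamma}$, then $\max_wF_q(w)<e^{-2\gamma}$ for all sufficiently small $q>0$.
\end{lemma}

Next we group the hypotheses into a finite set $I$ of indices. Let $\cK_i$ be the set of kernels in group $i$. A \emph{scoring rule} with parameters $q,\gamma>0$ assigns to every positive probability vector $w$ on $I$ a distribution $p$ on $\cA$ and scores $e_i(a,y)>0$ such that
\begin{align}
\sum_i w_i\,e_i(a,y)^q&\le1 &&\text{for all $a$ and $y$},\label{eq:S1}\\
\sum_{a,y}p_a\,\frac{m(a,y)}{e_i(a,y)}&\le e^{-2\gamma} &&\text{for all $i\in I$ and $m\in\cK_i$}.\label{eq:S2}
\end{align}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Scheduling with weighted hypotheses}\label{alg}
$\alpha\gets1-e^{-q\gamma}$, and $w_i(1)\gets1/|I|$ for $i\in I$\;
\For{$t=1,2,\dots$}{
obtain $p$ and $(e_i)_{i\in I}$ from the scoring rule at $w(t)$\;
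draw $a_t\sim p$ and observe $y=Y(t)$\;
$w_i(t+1)\gets(1-\alpha)\dfrac{w_i(t)\,e_i(a_t,y)^q}{\sum_jw_j(t)\,e_j(a_t,y)^q}+\dfrac{\alpha}{|I|}$ for $i\in I$\;}
\end{algorithm}

The next lemma controls every window of time, whatever happened before it. Let $\mathcal F_t$ contain everything that happened before period $t$.

\begin{lemma}\label{lem:window}
Let $B=(|I|/\alpha)^{1/q}$. Under Algorithm~\ref{alg} and model $M$, if $m_{M,U}\in\cK_i$ for some $i$, then
\begin{equation}\label{eq:window}
\E\Big[\exp\Big(\theta(M)\sum_{\tau=r}^{t-1}X_U(\tau)\Big)\,\Big|\,\mathcal F_r\Big]\le Be^{-\gamma(t-r)}\qquad\text{for all }r\le t.
\end{equation}
If this holds for all nonempty $U$, then from any initial state
\begin{equation}\label{eq:queue}
\E e^{\theta(M)\|Q(t)\|}\le C\big(1+t^Ne^{\theta(M)\|Q(1)\|-\gamma t}\big),
\end{equation}
where $C$ depends only on $B$, $\gamma$ and $N$.
\end{lemma}

The last lemma shows that there is no gap between parts (i) and (ii).

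\begin{lemma}\label{lem:strict}
If $\cM$ is nondegenerate and $V(\theta)\le1$, then $V(c\theta)<1$ for every $c\in(0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Choose $\gamma>0$ with $V(\theta)<e^{-2\gamma}$, and take $q$ from Lemma~\ref{lem:dini}. Round each kernel entrywise to $\tilde m=q(\lfloor m/q\rfloor+1)$, so that $m<\tilde m\le m+q$. Group the hypotheses by the pair $(\tilde m,U)$. There are finitely many groups, and we write $\tilde m_i$ for the rounded kernel of group $i$. Given $w$, put
\begin{equation}\label{eq:explicit}
R(a,y)=\Big(\sum_iw_i\tilde m_i(a,y)^q\Big)^{1/q},\qquad e_i(a,y)=\frac{\tilde m_i(a,y)}{R(a,y)},
\end{equation}
and play an action $a$ that minimizes $\sum_yR(a,y)$.

Condition \eqref{eq:S1} holds with equality. For $m\in\cK_i$ we have $\sum_ym(a,y)/e_i(a,y)\le\sum_yR(a,y)$. The last sum is at most $F_q$ evaluated at a measure that puts mass $w_i$ on one member of each group $i$. This proves \eqref{eq:S2}, and \eqref{eq:queue} gives the claim.

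(ii) Let $w$ attain the maximum in \eqref{eq:V}. For a path $z=(a_1,y_1,\dots,a_t,y_t)$, let $\pi(z)$ be the product of the policy's probabilities of its actions. Define
\[
Z_t(M,U)=\sum_z\pi(z)\prod_{\tau\le t}m_{M,U}(a_\tau,y_\tau)=\E_M\exp\Big(\theta(M)\sum_{\tau\le t}X_U(\tau)\Big)\le\E_Me^{\theta(M)\|Q(t+1)\|}.
\]
Every action satisfies $\sum_yg_w(a,y)\ge V(\theta)$. H\"older's inequality (Fact~\ref{fact:holder}) therefore gives
\begin{equation}\label{eq:holder}
\exp\int\ln Z_t\,dw\ \ge\ \sum_z\pi(z)\prod_{\tau\le t}g_w(a_\tau,y_\tau)\ \ge\ V(\theta)^t .
\end{equation}
The functions $t^{-1}\ln Z_t$ are uniformly bounded. By the reverse Fatou lemma, some hypothesis has $\limsup_t t^{-1}\ln Z_t\ge\ln V(\theta)$.

(iii) For a constant $0<\theta<\theta^\star$, Lemma~\ref{lem:strict} gives $V(\theta)<1$. Then (i) and \eqref{eq:moment} give $\Gamma^\star\le1/\theta$. For $\theta>\theta^\star$ we have $V(\theta)>1$, and (ii) gives $\Gamma^\star\ge1/\theta$.
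\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $\theta>0$ be constant. For a kernel $m$, put $\Phi_a(\nu,m)=\sum_y\nu_a(y)\ln(\nu_a(y)/m(a,y))$. Since increments are observed,
\[
\Phi_a(\nu,m_{M,U})=\KL(\nu_a\|M_a)-\theta f_U(\nu,a).
\]
By Fact~\ref{fact:gibbs}, $\min_{\nu_a}\int\Phi_a(\nu,m_{M,U})\,dw=-\ln\sum_yg_w(a,y)$.

Suppose $\theta>\theta^\star$. Take a maximizing $w$ and the minimizing $\nu_a$ for each $a$. Then $\int\Phi_a\,dw<0$ for all $a$. So for each $p$ some hypothesis has $\KL_p(\nu,M)<\theta f_U(\nu,p)$, and the ratio in the theorem is at least $1/\theta$.

Suppose $\theta<\theta^\star$, and fix $\nu$. A geometric mean is at most a power mean. Hence, for every weight vector $w$ on the rounded kernels, some action has $\sum_iw_i\Phi_a(\nu,\tilde m_i)\ge2\gamma$. The minimax theorem gives $p$ with $\sum_ap_a\Phi_a(\nu,\tilde m_i)\ge2\gamma$ for all $i$. Since $m\le\tilde m$, every hypothesis has $\KL_p(\nu,M)\ge\theta f_U(\nu,p)$. Take $U$ to be the set of positive coordinates of $f(\nu,p)$, if there are any. This bounds the ratio by $1/\theta$ and proves the first equality.

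In the second equality, the upper bound follows from Theorem~\ref{thm:main}(i), which is uniform over $\cM$. For the lower bound, fix $\theta>\theta^\star$, a policy and a buffer $b>0$. Write $V=V(\theta)$ and $T=\lceil(\theta b+\ln2)/\ln V\rceil$. Let $\tau$ be the first $t$ with $\|Q(t+1)\|>b$, capped at $T$. The observed path determines $\tau$. Applying \eqref{eq:holder} to stopped paths and to the kernels $m/V$ gives a model with
\[
\E_M\big[V^{-\tau}e^{\theta\|Q(\tau+1)\|}\big]\ge1 .
\]
Paths without an overflow contribute at most $V^{-T}e^{\theta b}\le1/2$. An overflow therefore has probability at least $e^{-\theta(b+c)}/2$, where $c$ bounds the one-period increase of $\|Q\|$. Some single period has overflow probability at least $e^{-\theta(b+c)}/(2T)$. Since $T=O(b)$, this gives $\sup_Mb_\delta\ge(1-o(1))\ln(1/\delta)/\theta$, uniformly over policies.
\end{proof}

\begin{remark}
The formula shows that the $1/\varepsilon$ scaling depends on the feedback. Let $\lambda=1/2$, and let two servers have rates $1/2+\varepsilon$ and $1/2-3\varepsilon$ in unknown order. Suppose serving produces no signal, but the DM may spend a period without service to sample one server. Take $w$ uniform on the two models. By Jensen's inequality, serving has $\sum_yg_w\ge e^{\theta\varepsilon}$ and sampling has $\sum_yg_w\ge e^{\theta/2}(1-O(\varepsilon^2))$. Hence $\Gamma^\star=\Omega(1/\varepsilon^2)$.
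\end{remark}

\subsection{From geometric means to power means (Lemma~\ref{lem:dini})}\label{sec:dini}
The set of hypotheses is compact and the kernels depend continuously on them. So the probability measures $w$ form a weakly compact set, on which each $F_q$ is continuous.

As $q\downarrow0$, the quantity $(\int(m+q)^qdw)^{1/q}$ decreases and stays above $\exp\int\ln m\,dw$. For every $\eta>0$, its limit is at most
\[
\lim_{q\downarrow0}\Big(\int(m+\eta)^qdw\Big)^{1/q}=\exp\int\ln(m+\eta)\,dw .
\]
Letting $\eta\downarrow0$ shows that $F_q(w)$ decreases to $\min_a\sum_yg_w(a,y)$. This limit is therefore upper semicontinuous, and the maximum in \eqref{eq:V} is attained.

\begin{proof}[Proof of Lemma~\ref{lem:dini}]
The open sets $\{w:F_q(w)<e^{-2\gamma}\}$ increase as $q\downarrow0$ and cover a compact space. One of them is the whole space.
\end{proof}

\subsection{Queue length bound over all windows (Lemma~\ref{lem:window})}
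\begin{proof}[Proof of Lemma~\ref{lem:window}]
Write $\theta=\theta(M)$, and let $e_i(\tau)$ be the realized score in period $\tau$. We always have $\alpha/|I|\le w_i(\tau)\le1$. By \eqref{eq:S1}, $w_i(\tau+1)\ge e^{-q\gamma}w_i(\tau)e_i(\tau)^q$. Hence, on every sample path,
\begin{equation}\label{eq:path}
\prod_{\tau=r}^{t-1}e_i(\tau)\le Be^{\gamma(t-r)} .
\end{equation}
Condition \eqref{eq:S2} says that
\begin{equation}\label{eq:step}
\E\big[e^{\theta X_U(\tau)}/e_i(\tau)\mid\mathcal F_\tau\big]\le e^{-2\gamma}.
\end{equation}
The product of these ratios over the window has conditional mean at most $e^{-2\gamma(t-r)}$. Multiplying by the bound in \eqref{eq:path} proves \eqref{eq:window}.

By \eqref{eq:dyn}, for each $n$ there is $r_n\in\{1,\dots,t\}$ with
\begin{equation}\label{eq:lindley}
Q_n(t)=Q_n(1)\one\{r_n=1\}+\sum_{\tau=r_n}^{t-1}X_n(\tau).
\end{equation}
We bound $e^{\theta\|Q(t)\|}$ by a sum over all deterministic vectors $r=(r_1,\dots,r_N)$. Given $r$, put $U(\tau)=\{n:r_n\le\tau\}$. The periods from $\min_nr_n$ to $t-1$ split into at most $N$ intervals on which $U(\tau)$ is constant and nonempty. Applying \eqref{eq:window} to these intervals, from last to first, gives
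\[
\E\exp\Big(\theta\sum_n\sum_{\tau=r_n}^{t-1}X_n(\tau)\Big)\le B^Ne^{-\gamma(t-\min_nr_n)}\le B^N\prod_ne^{-\gamma(t-r_n)/N}.
\]
The vectors with $\min_nr_n>1$ contribute at most $B^N(1-e^{-\gamma/N})^{-N}$ in total. There are at most $t^N$ other vectors, and each contributes at most $B^Ne^{\theta\|Q(1)\|-\gamma(t-1)}$. This proves \eqref{eq:queue}.
\end{proof}

\subsection{Sharpness of the threshold (Lemma~\ref{lem:strict})}
\begin{proof}[Proof of Lemma~\ref{lem:strict}]
Suppose $V(c\theta)\ge1$, and let $w$ attain it. Since $V(\theta)\le1$, some action $a$ has $\sum_yg_w(a,y)\le1$ at exponent $\theta$. For $z\in[0,1]$, let $g_y(z)$ denote $g_w(a,y)$ at exponent $z\theta$. Each $g_y$ is either identically zero, or positive and log-convex.

The convex function $\sum_yg_y$ is at most one at $z=1$ and at least one at $z=c$. It is also at most one at $z=0$, because $g_y(0)\le\int M_a(Y=y)\,dw$. So it equals one on $[0,1]$, and $g_y(0)=\int M_a(Y=y)\,dw$ for every $y$. Convex functions with a constant sum are affine. A positive function that is both affine and log-convex is constant. Thus every $g_y$ is constant.

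Choose a queue $n$ with $w\{n\in U\}>0$, and take the signal $y$ that Definition~\ref{def:nondeg} gives for $a$ and $n$. Then $g_y>0$, and
\[
\int\ln\E_{M_a}\big[e^{z\theta(M)X_U}\mid Y=y\big]\,dw=0\qquad\text{for all }z\in[0,1].
\]
The integrand is convex in $z$, so it is affine for $w$-almost every hypothesis. For these hypotheses, $X_U$ is constant given $Y=y$. By the choice of $y$, this constant is nonnegative, and it is positive when $n\in U$. The integral is then positive for $z>0$, a contradiction.
\end{proof}

\section{Optimal overflow cost of learning for single queues and networks}\label{sec:networks}
We now evaluate $V$ in the models of \cite{FLW}. In the single-queue model, the actions are the $K$ servers and idling.

\begin{theorem}\label{thm:single}
Let $0<\lambda<\mu<1$, and let $\cM$ consist of the single-queue models with arrival rate $\lambda$ and $\max_k\mu_k\ge\mu$. Then $\Gamma^\star(\cM)=1/\theta_K$, where $\theta_K$ is the unique positive root of \eqref{eq:root}. The same holds for the infimum over feasible policies. For fixed $K$ and $\lambda$, as $\varepsilon=\mu-\lambda\to0$,
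\[
\Gamma^\star(\cM)=(1+o(1))\,\frac{\lambda(1-\lambda)+K\mu(1-\mu)}{2\varepsilon}.
\]
\end{theorem}

For a network, let $\Delta$ be the maximum, over queues $n$, of the number of servers that belong to $n$ or have $n$ as a possible destination.

\begin{theorem}\label{thm:network}
Every network has a feasible policy $\pi$, depending only on its structure, such that
\[
\Gamma(M,\pi)\le\frac{\Delta+A_{\max}}{8\,\varepsilon(M)}\qquad\text{for every model with }\varepsilon(M)>0 .
\]
If arrivals are known to be independent across queues, $A_{\max}$ can be replaced by $1$.
\end{theorem}

For a single queue the bound is $(K+1)/(8\varepsilon)$. Theorem~\ref{thm:single} with $\lambda=1/2$ matches it as $\varepsilon\to0$, so the constant cannot be improved. The bound concerns the coefficient of $\ln(1/\delta)$; lower-order terms of $b_\delta$ can depend on $N$.

Two lemmas are needed. The first makes the policy feasible. For a set $L$ of queues, let $\Sigma_L$ contain the schedules whose servers all belong to queues in $L$. Define $V_L$ as in \eqref{eq:V}, allowing only hypotheses with $U\subseteq L$ and actions in $\Sigma_L$.

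\begin{lemma}\label{lem:feasible}
Consider a compact class of network models. If $V_L(\theta)<1$ for every nonempty $L$, then a feasible policy satisfies \eqref{eq:queue} for all models and initial states, with some constants $C,\gamma>0$.
\end{lemma}

The second verifies this condition. Put $\theta_0(M)=8\varepsilon(M)/(\Delta+A_{\max})$.

\begin{lemma}\label{lem:network}
Let $\varepsilon_0>0$ and $c\in(0,1)$. On the class $\{M:\varepsilon(M)\ge\varepsilon_0\}$, we have $V_L(c\theta_0)<1$ for every nonempty $L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $Z=1-\mu+\mu e^{-K\theta}$. We claim that $V(\theta)=(1-\lambda+\lambda e^\theta)Z^{1/K}$ for every constant $\theta>0$. Write $P_\rho$ for the Bernoulli law with mean $\rho$. For server $k$,
\[
\sum_yg_w(k,y)=(1-\lambda+\lambda e^\theta)\,W_k,\qquad W_k=\sum_{s\in\{0,1\}}e^{-\theta s}\exp\int\ln P_{\mu_k}(s)\,dw\le1 .
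\]
Idling corresponds to $W=1$, so it can be ignored in the minimum.

For any $w$, some server $k$ has $\beta:=w\{\mu_k\ge\mu\}\ge1/K$. Apply Fact~\ref{fact:holder} to the functions $P_{\mu_k}(s)e^{-\theta s/\beta}$ for the models with $\mu_k\ge\mu$, and $P_{\mu_k}(s)$ for the others. This gives
\[
W_k\le(1-\mu+\mu e^{-\theta/\beta})^\beta\le Z^{1/K}.
\]
The last step uses $1/\beta\le K$ and the monotonicity of power means.

For the reverse inequality, let $\rho=\mu e^{-K\theta}/Z$, so that $P_\mu(s)e^{-K\theta s}=ZP_\rho(s)$. Let $w$ be uniform on the $K$ models in which one server has rate $\mu$ and the others have rate $\rho$. Then every server has
\[
W_k=\sum_s\big(P_\mu(s)e^{-K\theta s}\big)^{1/K}P_\rho(s)^{1-1/K}=Z^{1/K}.
\]
This proves the claim.

The function $\ln V$ is strictly convex and tends to infinity. Near zero it equals
\[
-\varepsilon\theta+\tfrac12\big(\lambda(1-\lambda)+K\mu(1-\mu)\big)\theta^2+O(\theta^3).
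\]
So it has a unique positive root $\theta_K$, with the stated asymptotics. It is negative below this root and positive above it. Lemma~\ref{lem:feasible}, Theorem~\ref{thm:main}(ii) and \eqref{eq:moment} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
We combine a sequence of policies so that no lower bound on the slackness is needed. For each large integer $j$, apply Lemmas~\ref{lem:feasible} and~\ref{lem:network} with $\varepsilon_0=1/j$ and $\theta_j=(1-1/j)\theta_0$. By \eqref{eq:queue}, there are a feasible policy $\pi_j$ and constants $C_j,T_j\ge1$ such that
\[
\E e^{\theta_j(M)\|Q(T_j+1)\|}\le C_j+\tfrac14e^{\theta_j(M)\|Q(1)\|}\qquad\text{whenever }\varepsilon(M)\ge1/j .
\]
Let $j(x)$ increase to infinity so slowly that $T_{j(x)}+\ln C_{j(x)}=o(x)$. The policy $\pi$ works in blocks. If a block starts with $x$ jobs in the system, it runs a fresh copy of $\pi_{j(x)}$ for $T_{j(x)}$ periods. The queue vectors at block starts form a Markov chain.

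Fix $M$ and $0<\theta''<\theta'<\theta_0(M)$. For large $x$ and $j=j(x)$, we have $\varepsilon(M)\ge1/j$, $\theta_j(M)\ge\theta'$ and $C_j\le e^{\theta_j(M)x}/4$. By Jensen's inequality, the state $Q'$ at the next block start satisfies
\[
\E e^{\theta'\|Q'\|}\le2^{-\theta'/\theta_0(M)}e^{\theta'x}.
\]
This holds outside a finite set $F$ of states, which we take to contain $0$.

An \emph{excursion} runs from one block start in $F$ to the next. By the geometric decrease above, the sum of $e^{\theta'\|Q\|}$ over the block starts of an excursion has finite mean. Within a block that starts with $x$ jobs, the sum of $e^{\theta''\|Q\|}$ over all periods is at most
\[
T_{j(x)}\exp\big(\theta''(x+A_{\max}T_{j(x)})\big)=O(e^{\theta'x}).
\]
So the sum of $e^{\theta''\|Q\|}$ over all periods of an excursion from $z\in F$ has a finite mean $R_z$. Decomposing by the start time and start state of the excursion that contains period $t$ gives $\E e^{\theta''\|Q(t)\|}\le\sum_{z\in F}R_z$ for all $t$. Let $\theta''\uparrow\theta_0(M)$ and apply \eqref{eq:moment}.
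\end{proof}

\begin{remark}\label{rem:ucb}
The UCB policy of \cite{FLW} has infinite overflow cost, by the mechanism described in \cite{AMS09,FG21}. Take $0<\mu_2<\lambda<\mu_1<1$. With positive probability, every running average of server~2 is at least $\mu_2/2$. Independently, with probability $t^{-O(1)}$, the first $\lceil9\ln t/\mu_2^2\rceil$ outcomes of server~1 are failures. On both events, UCB makes no further use of server~1 before period $t$. So $Q(t)\ge(\lambda-\mu_2)t/2$ with probability at least $t^{-O(1)}$.
\end{remark}

\subsection{Scheduling without serving empty queues (Lemma~\ref{lem:feasible})}
\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Choose $q$ and $\gamma$ so that Lemma~\ref{lem:dini} applies to every $V_L$. Form the groups $(\tilde m,U)$ as in the proof of Theorem~\ref{thm:main}. Let $L(t)=\{n:Q_n(t)\ge\Delta\}$, and call a group \emph{awake} in period $t$ if $U\subseteq L(t)$.

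Run Algorithm~\ref{alg} with the rule \eqref{eq:explicit}, using the normalized weights of the awake groups and the schedules in $\Sigma_{L(t)}$. Give all other groups the score $1$. If $L(t)$ is empty, idle. This policy is feasible. Condition \eqref{eq:S1} still holds, so \eqref{eq:path} does too. Inequality \eqref{eq:step} holds whenever the group is awake, which is known at the start of the period. Hence \eqref{eq:window} holds after inserting the indicator that $U\subseteq L(\tau)$ throughout the window.

Let $r_n$ be the smallest $r\le t$ such that $n\in L(\tau)$ for all $r\le\tau<t$. If $r_n>1$, then $Q_n(r_n)\le2\Delta$, because a queue gains at most $\Delta+1$ jobs per period. So \eqref{eq:lindley} holds as an upper bound after adding $2\Delta$. Moreover, $U(\tau)\subseteq L(\tau)$ for all $\tau<t$. The rest of the proof of Lemma~\ref{lem:window} applies with these indicators, and $C$ grows by a factor of at most $e^{2N\Delta\max\theta}$.
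\end{proof}

\subsection{The one-period bound for networks (Lemma~\ref{lem:network})}
We draw a model from $w$ and use its stabilizing schedule. The estimate follows the analysis of Thompson sampling in \cite{RVR16}.

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Write $\theta=c\theta_0$, and let $w$ attain $V_L(\theta)$. Define
\[
v=\int\theta(M)\one_U\,dw,\qquad\bar\theta=\int\theta(M)\,dw,\qquad\bar\varepsilon=\int\varepsilon(M)\,dw .
\]
The vector $v$ is nonzero, is supported on $L$, and has $0\le v_n\le\bar\theta$. Since the $\xi_k$ are independent,
\[
\ln\sum_yg_w(\sigma,y)=\sum_{k\in\sigma\cup\{0\}}c_k,\qquad c_k=\ln\sum_\xi\exp\Big(v\cdot\xi+\int\ln M^k(\xi)\,dw\Big).
\]
Discard the servers that appear in no schedule of $\Sigma_L$. If some remaining $c_k$ equals $-\infty$, we are done. Otherwise, let $\nu^k$ be the distribution proportional to the summands in $c_k$. Let $d_k(M)$ be the total variation distance between $\nu^k$ and $M^k$. Fact~\ref{fact:gibbs} and Pinsker's inequality give
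\[
c_k=\E_{\nu^k}[v\cdot\xi]-\int\KL(\nu^k\|M^k)\,dw\le\E_{\nu^k}[v\cdot\xi]-2\int d_k^2\,dw .
\]

For each $M$, measurably choose a random schedule that attains $\varepsilon(M)$, and delete the servers that belong to queues outside $L$. A deleted server has $v\cdot\xi_k\ge0$. Let $z_k(M)$ be the probability that the resulting schedule contains $k$, with $z_0=1$. Then
\[
\sum_kz_k(M)\,\E_{M^k}[v\cdot\xi]\le-\varepsilon(M)\|v\| .
\]
Let $\bar z_k=\int z_k\,dw$, and let $r_k$ be the length of the range of $v\cdot\xi_k$. We have $\E_{\nu^k}[v\cdot\xi]\le\E_{M^k}[v\cdot\xi]+r_kd_k(M)$. Averaging over the random schedule and over $M$ gives
\[
\ln V_L(\theta)\le\sum_k\bar z_kc_k\le-\bar\varepsilon\|v\|+\sum_k\Big(r_k\int z_kd_k\,dw-2\bar z_k\int d_k^2\,dw\Big)\le-\bar\varepsilon\|v\|+\frac18\sum_kr_k^2 .
\]
The last step uses $\int z_kd_k\,dw\le(\bar z_k\int d_k^2\,dw)^{1/2}$ and the inequality $rb-2b^2\le r^2/8$.

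For a server $k$, the length $r_k$ is at most the largest $v_n$ among its own queue and its destinations. Hence $\sum_{k\ge1}r_k^2\le\Delta\sum_nv_n^2\le\Delta\bar\theta\|v\|$. For the arrivals, $r_0\le\min(A_{\max}\bar\theta,\|v\|)$, so $r_0^2\le A_{\max}\bar\theta\|v\|$. Since $\bar\theta(\Delta+A_{\max})/8=c\bar\varepsilon$, we obtain
\[
\ln V_L(\theta)\le-(1-c)\bar\varepsilon\|v\|<0 .
\]
If arrivals are independent across queues, treat each queue's arrivals as a separate component. This replaces $r_0^2$ by $\sum_nv_n^2\le\bar\theta\|v\|$, and so replaces $A_{\max}$ by $1$.
\end{proof}

\section{Transient cost of learning in expectation}\label{sec:mean}
Theorem~\ref{thm:main} does not quantify its multiplicative constant, which matters for averages. We now give finite-time bounds. In this section $\cM$ is a union of $J$ compact convex sets $\cM_1,\dots,\cM_J$. A finite class has this form with $J=|\cM|$. For a single queue, the models with slackness at least $\varepsilon$ in any compact convex family have this form with $J\le|\cA|$, whatever the dimension of the family.

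Suppose increments are observed. Let $h_a^2(\nu,M)=\sum_y(\sqrt{\nu_a(y)}-\sqrt{M_a(y)})^2$ be the squared Hellinger distance. For a margin $s\in(0,1]$, define
\[
\Gamma_H=\sup_\nu\inf_p\sup_{M\in\cM}\frac{\|(f(\nu,p)+s\one)^+\|}{\sum_ap_ah_a^2(\nu,M)},\qquad\Lambda=\Gamma_H+\frac1s .
\]

\begin{theorem}\label{thm:mean}
Suppose increments are observed and lie in $[-1,1]^N$, and $\Gamma_H<\infty$.
\begin{enumerate}
\item[(i)] Some policy $\pi$ satisfies, for all $M\in\cM$ and $\delta\in(0,1)$,
\[
\TCLQ(M,\pi)\le20N\Lambda\ln(2^{15}NJ\Lambda^4),\qquad b_\delta(M,\pi)\le20N\Lambda\ln(2^{15}N^2J\Lambda^4/\delta).
\]
\item[(ii)] Add a load of $2s$ per period to every queue. Then for every policy there is $M\in\cM$ under which, with probability at least $0.7$, the total queue length reaches $\Gamma_H/2000-3N$ by period $\lceil\Gamma_H/(200s)\rceil+1$.
\item[(iii)] Suppose also that $N=1$, every model has slackness $\varepsilon$, and $s=\varepsilon/3$. In the loaded system, whose slackness is $\varepsilon/3$, every policy has $\TCLQ\ge\Gamma_H/70000-15/\varepsilon$ under some $M\in\cM$.
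\end{enumerate}
\end{theorem}

The upper bound keeps one weight for each convex set instead of one for each model. The following lemma supplies the scores.

\begin{lemma}\label{lem:convex}
Let each $\cK_i$ be compact and convex, let $r\in(0,1)$, and let $v<e^{-2\gamma}$. Suppose that
\[
\min_a\sum_y\Big(\sum_iw'_im_i(a,y)^r\Big)^{1/r}\le v
\]
for all probability vectors $w'$ and all choices of $m_i\in\cK_i$. Then there is a scoring rule with parameters $q=r/(1-r)$ and $\gamma$.
\end{lemma}

The same lemma handles changing parameters, under arbitrary feedback.

\begin{proposition}\label{prop:vary}
Let $\theta$ be a constant with $V(\theta)<1$. Some policy keeps $\sup_t\E e^{\theta\|Q(t)\|}$ bounded even when, before each period, an adversary who sees the past chooses the model from one fixed but unknown set $\cM_j$.
\end{proposition}
\begin{proof}
Kernels are linear in $M$, so the sets $\cK_{(j,U)}=\{m_{M,U}:M\in\cM_j\}$ are compact and convex. Lemma~\ref{lem:dini} verifies the assumption of Lemma~\ref{lem:convex} for small $r$. The proof of Lemma~\ref{lem:window} uses the model only through \eqref{eq:step}, which holds for every kernel in $\cK_{(j,U)}$.
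\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
(i) Put $\theta=1/(20\Lambda)$ and $\gamma=\theta s/4$. Use the $NJ$ groups $\cK_{(j,n)}=\{m_{M,\{n\}}:M\in\cM_j\}$. We verify the assumption of Lemma~\ref{lem:convex} with $r=1/2$.

Let $\E$ denote the average over pairs $(M,n)$ with weights $w'$, and let $\nu_a=\E M_a$. Fix $a$, and write $m=m_{M,\{n\}}(a,\cdot)$ and $h=h_a(\nu,M)$. For a random vector $Z$, let $\Var Z=\E\|Z-\E Z\|_2^2$. The quantity to bound is
\[
\|\E\sqrt m\|_2^2=\E\sum_ym(y)-\Var\sqrt m .
\]
Since $\|M_a-\nu_a\|\le2h$ and $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\sum_ym(y)\le1+\theta f_n(\nu,a)+2\theta h+\theta^2 .
\]
Next, $\sqrt{\nu_a}\ge\E\sqrt{M_a}$ coordinatewise, so $\E h^2\le2-2\|\E\sqrt{M_a}\|_2^2=2\Var\sqrt{M_a}$. Also $\|\sqrt m-\sqrt{M_a}\|_2\le\theta$, so $\Var\sqrt{M_a}\le2\Var\sqrt m+2\theta^2$. Combining these bounds with $2\theta h\le8\theta^2+h^2/8$ gives
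\[
\|\E\sqrt m\|_2^2\le1+\theta\,\E f_n(\nu,a)+10\theta^2-\tfrac18\E h^2 .
\]
Because $\Lambda>\Gamma_H$, some $p$ satisfies $f_n(\nu,p)+s\le\Lambda\sum_ap_ah_a^2(\nu,M)$ for all $M$ and $n$. Average the last display over $p$, and use $\theta\Lambda\le1/8$ and $\theta\le s/20$. The result is at most $1-\theta s/2<e^{-2\gamma}$.

So a scoring rule with $q=1$ exists. Summing \eqref{eq:window} over the start of the window and using $\gamma\ge1/(80\Lambda^2)$ gives
\[
\E_Me^{\theta Q_n(t)}\le\frac{NJ}{(1-e^{-\gamma})^2}\le\frac{4NJ}{\gamma^2}\le2^{15}NJ\Lambda^4 .
\]
Jensen's inequality bounds $\E_M\|Q(t)\|$, and hence the $\TCLQ$. Markov's inequality and a union bound over the queues bound $b_\delta$.

(ii) Let $G=\Gamma_H/2$, $x=G/1000-3N$ and $T=\lceil G/(100s)\rceil$. We may assume $x>0$. Choose $\nu$ such that, for every $p$, some hypothesis has $f_U(\nu,p)+s|U|>G\sum_ap_ah_a^2(\nu,M)$. By Fact~\ref{fact:sion}, there is a measure $w$ such that $u=\int\one_U\,dw$ satisfies
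\[
u\cdot(f(\nu,a)+s\one)\ge G\int h_a^2(\nu,M)\,dw\qquad\text{for every }a .
\]
Note that $u\in[0,1]^N$ and $\|u\|\ge1$.

Run the policy in the loaded system with environment $\nu$. Let $\tau$ be the first $t$ with $\|Q(t+1)\|\ge x$, capped at $T$. Optional stopping gives
\[
\E_\nu\sum_{t\le\tau}\Big(s+G\int h_{a_t}^2\,dw\Big)\le\E_\nu\sum_{t\le\tau}u\cdot(X(t)+2s\one)\le\E_\nu\|Q(\tau+1)\|\le x+3N=\frac G{1000}.
\]
Thus $\E_\nu\tau\le T/10$, and level $x$ is reached with $\nu$-probability at least $0.9$. Moreover, some $M\in\cM$ has $\E_\nu\sum_{t\le\tau}h_{a_t}^2(\nu,M)\le10^{-3}$.

Now also stop, before seeing the signal, if the chosen action would raise this running sum above $10^{-2}$. This happens with $\nu$-probability at most $0.1$. One period has Hellinger affinity $\sum_y\sqrt{\nu_a(y)M_a(y)}=1-h_a^2/2$. By backward induction, a continuation with remaining budget $b$ has affinity at least $1-b/2$. The stopped paths under $\nu$ and $M$ therefore have squared Hellinger distance at most $10^{-2}$, and total variation distance at most $0.1$. So level $x$ is reached under $M$ with probability at least $0.7$.

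(iii) In the loaded system every action has drift at least $-s$. So $j$ periods after reaching $x$, the conditional mean of the queue is at least $x-sj$. These bounds sum to at least $x^2/(2s)$ over $0\le j\le x/s$. The horizon $T+1+\lfloor x/s\rfloor$ is at most $(11x+32)/s$. If $x\ge32$, the expected time-averaged queue over this horizon is therefore at least $x/35$. In all cases, some horizon has average at least $(x-32)/35=\Gamma_H/70000-1$.

The best fixed action satisfies $\E Q(t+1)^2\le\E Q(t)^2-2s\,\E Q(t)+9$. Its time-averaged queue is thus at most $9/(2s)$ over every horizon. Subtracting and using $\varepsilon\le1$ proves the claim.
\end{proof}

\subsection{Scores for convex sets of models (Lemma~\ref{lem:convex})}
\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Fix $w$, and substitute $\phi_i(a,y)=p_a/e_i(a,y)$ with $p$ positive. Condition \eqref{eq:S1} becomes
\[
\Big(\sum_iw_i\phi_i(a,y)^{-q}\Big)^{-1/q}\ge p_a .
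\]
This power mean is concave, so the admissible pairs $(p,\phi)$ form a convex set. The set $D$ of all $d=(\kappa_im_i)_{i\in I}$, where $\kappa$ is a probability vector and $m_i\in\cK_i$, is compact and convex. Condition \eqref{eq:S2} says that $\max_{d\in D}\langle d,\phi\rangle\le e^{-2\gamma}$. By Fact~\ref{fact:sion} and $v<e^{-2\gamma}$, it suffices to show that $\inf_{(p,\phi)}\langle d,\phi\rangle\le v$ for each $d\in D$.

For each $(a,y)$, put $Z=\sum_iw_i^{1-r}d_i^r$ and $e_i=Z^{-1/q}(d_i/w_i)^{1-r}$. Then $\sum_iw_ie_i^q=1$ and $\sum_id_i/e_i=Z^{1/r}$. If $d$ has zero entries, use these formulas for $d+\eta$ and let $\eta\downarrow0$. Letting $p$ approach a point mass gives
\[
\inf_{(p,\phi)}\langle d,\phi\rangle\le\min_a\sum_y\Big(\sum_iw_i^{1-r}\kappa_i^r\,m_i(a,y)^r\Big)^{1/r}.
\]
By H\"older's inequality, $\sum_iw_i^{1-r}\kappa_i^r\le1$. So these weights are dominated by a probability vector $w'$, and the right-hand side is at most $v$.
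\end{proof}

\section{Conclusions}
The overflow cost of learning is determined by a one-period formula that weighs the growth of the queues against the evidence gathered. The formula applies to general networks, feedback structures and model classes. It gives a closed form for a single queue and a sharp constant for the networks of \cite{FLW}.

Several questions remain. Our policy may keep exponentially many weights, and we do not know an efficient policy that attains Theorem~\ref{thm:network}. Our bounds in expectation are not exact: they lose a logarithm and a factor $N$, and the lower bounds use a slightly higher load. Finally, for networks that forbid serving an empty queue, we have a sharp worst-case bound but no exact formula for each individual class.

\appendix
\section{Standard facts used in the proofs}
\begin{fact}[H\"older's inequality]\label{fact:holder}
Let $w$ be a probability measure on indices $i$. Let $F_i(z)\ge0$ be bounded and measurable in $i$, where $z$ ranges over a finite set, and suppose $\sum_zF_i(z)>0$. Then
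\[
\sum_z\exp\int\ln F_i(z)\,dw\le\exp\int\ln\sum_zF_i(z)\,dw .
\]
\end{fact}

\begin{fact}[Gibbs' variational principle]\label{fact:gibbs}
For $g\ge0$ on a finite set, the minimum of $\sum_y\nu(y)\ln(\nu(y)/g(y))$ over distributions $\nu$ is $-\ln\sum_yg(y)$. If $g\ne0$, it is attained at $\nu\propto g$.
\end{fact}

\begin{fact}[Minimax theorem \cite{Sio58}]\label{fact:sion}
Let $C$ and $D$ be nonempty convex subsets of topological vector spaces, with $D$ compact. If $\psi:C\times D\to\R$ is affine and continuous in each argument, then $\inf_C\max_D\psi=\max_D\inf_C\psi$.
\end{fact}

\begin{fact}[Pinsker and Hellinger bounds]
If distributions $P$ and $P'$ on a finite set have total variation distance $d=\frac12\|P-P'\|$, then $\KL(P\|P')\ge2d^2$ and $d^2\le\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$.
\end{fact}

\end{document}
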